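# On how far gradient descent can saturate a Simple Recurrent Network with infinite precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated Simple Recurrent Networks (SRNs) simulate finite automata, but in finite precision their gradient updates are rounded away. We ask whether infinite precision would let gradient descent reach them, and find a second obstruction that does not involve rounding. A correct SRN, reached from an unsaturated start by bounded gradient steps inside a ball of radius $R$, is saturated to depth at most $2\ln R+O(1)$. Consequently, every gradient flow that fits its training set has depth at most $2\ln\ln t+O(1)$ at time $t$. The parity automaton attains this rate. For counting modulo 3, and for every automaton in which some letter has three distinct targets, exact training on correct labels instead makes the standard saturated network lose nearly half of its depth.

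## 1 Introduction

The clearest link between recurrent networks and symbolic computation is saturation. When the pre-activations of an SRN (Elman, 1990) stay far from zero, its hidden state is almost binary and it behaves as a Deterministic Finite Automaton (DFA).

The expressive side of this link is well understood (Minsky, 1967; Merrill et al., 2020). The learning side was studied by Mitarchuk et al. (2024b). Their algorithm DFA2SRN turns any DFA into a saturated SRN. Their Theorem 16 surrounds a sufficiently saturated SRN with a ball in which gradient updates are lost to rounding. The saturation it requires grows with the length of the mantissa, so it says nothing about exact arithmetic.

This raises the question studied here: **is finite precision really what keeps gradient descent away from saturated automata?** The gradient of a saturated network is small but generally not zero, so one might expect more digits and more time to suffice. Our contributions are:

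- We bound the saturation of a correct network by the largest parameter norm met during training (Theorem 9). The bound does not depend on the loss, the number of steps or the length of the words. Gradient flow from an unsaturated start with moderate loss therefore never reaches the DFA2SRN network (Corollary 10).
- We prove that any gradient flow that fits its sample has saturation depth at most $2\ln\ln t+O(1)$, and that this is sharp (Theorems 11 and 12).
- We show that, for a large class of DFAs, exact training on the DFA's own language desaturates its DFA2SRN network (Theorem 13).
- We show that three padding symbols prevent the optimal rate at every width (Theorem 14).

Section 2 fixes notation and Section 3 gives stability estimates. Section 4 contains the general bounds, Section 5 the results on automata, and Section 6 the discussion and related works. Complete proofs are in the appendices.

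## 2 Preliminaries

All arithmetic is exact. Norms are Euclidean (Frobenius for matrices), $\oplus$ is concatenation and $\odot$ is the Hadamard product. We write $A\asymp B$ when $A/B$ lies between two positive constants.

### 2.1 Elements of Deep Learning

Letters of the finite alphabet $\Sigma$ are identified with one-hot vectors. Words are non-empty, and $\sigma(z)=1/(1+e^{-z})$.

**Definition 1 (SRN)** An SRN with $d$ neurons has a fixed initial state $\mathbf h_0\in[0,1]^d$ and parameters $\theta=(\mathbf M,\mathbf v)$. The encoder is $\mathbf M=[\mathbf U\ \mathbf W\ \mathbf b]$ and the decoder is $\mathbf v\in\mathbb R^{d+1}$. On $\omega=x_1\cdots x_T$ it computes
$$\phi_k=x_k\oplus\mathbf h_{k-1}\oplus1,\quad \mathbf z_k=\mathbf M\phi_k,\quad \mathbf h_k=\sigma(\mathbf z_k),\quad f_\theta(\omega)=\langle\mathbf v,\mathbf h_T\oplus1\rangle,$$
and outputs $\sigma(f_\theta(\omega))$. We set $D=d+2$, so that $\|\phi_k\|^2\le D$.

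**Definition 2 (Depth and pattern)** The *depth* $\beta_X(\theta)$ on a set of words $X$ is the infimum of $|\mathbf z_k[i]|$ over words of $X$, positions $k$ and neurons $i$. We write $\beta(\theta)$ when $X$ contains all words. The *pattern* is the family of binary vectors $\bar{\mathbf h}_k=\mathbf 1[\mathbf z_k>0]$.

The depth is the supremum of the $\beta$ for which the SRN is $\beta$-saturated in the sense of Mitarchuk et al. (2024b). Note that $\beta\le\beta_X$.

**Definition 3 (Margin)** A *sample* is a finite set $S$ of words with labels $y_\omega\in\{\pm1\}$. Let $\mu_\omega(\theta)=y_\omega f_\theta(\omega)$. We say that $\theta$ has *margin* $\gamma$ if $\mu_\omega\ge\gamma\|\mathbf v\|>0$ for all $\omega\in S$. This forces $\gamma\le\sqrt D$.

**Definition 4 (Training)** A *descent run* on $S$ is a sequence
$$\theta_{l+1}=\theta_l+\sum_{\omega\in S}g_{l,\omega}\nabla\mu_\omega(\theta_l),\qquad g_{l,\omega}\ge0,\qquad \|\mathbf M_{l+1}-\mathbf M_l\|\le\frac1{2\sqrt D}.$$
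A *gradient flow* is a solution of $\dot\theta=-\nabla\mathcal L$, where $\mathcal L=\sum_{\omega\in S}\ell(\mu_\omega)$ and $\ell(\mu)=\ln(1+e^{-\mu})$ is the cross-entropy. For a flow we write $g_\omega=-\ell'(\mu_\omega)$ and $G=\sum_\omega g_\omega$. The flow *fits* $S$ if $\mathcal L<\ln2$ at some time.

The coefficients of a descent run are arbitrary. Runs therefore cover every differentiable loss that decreases with $\mu_\omega$, every order of batches and every learning-rate schedule, provided the steps are clipped. Flows exist for all time, since $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0))$.

### 2.2 Elements of Language Theory

Let $\mathcal A=(\Sigma,Q,q_1,\delta,F)$ be a DFA. Index the neurons by $Q\times\Sigma$, so that $d=|Q||\Sigma|$. For a neuron $j$ with state component $p$, put $j\cdot x=(\delta(p,x),x)$. Put $y_j=1$ if $p\in F$ and $y_j=-1$ otherwise.

Fix a neuron $j_0$ with state component $q_1$. A word visits the neurons $j_k=j_{k-1}\cdot x_k$ through the *transitions* $(j_{k-1},x_k)$. Only transitions used by some word are considered.

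**Definition 5 (DFA2SRN; Mitarchuk et al., 2024b)** The network $\theta_J$ of gain $J$ has zero biases and $\mathbf h_0=\mathbf e_{j_0}$. For $i=(q,a)$, its other parameters are
$$\mathbf U[i,x]=2J\cdot\mathbf 1[x=a],\qquad \mathbf W[i,j]=\begin{cases}-J&\text{if } j\cdot a=i,\\-3J&\text{otherwise,}\end{cases}\qquad \mathbf v[i]=Jy_i .$$

For 32-bit floats, Mitarchuk et al. take $J\approx88.72$. For any $\theta$ of the same shape, we set
$$\bar\phi(j,x)=x\oplus\mathbf e_j\oplus1,\qquad \bar z_i(j,x)=\mathbf U[i,x]+\mathbf W[i,j]+\mathbf b[i].$$
We say that $\theta$ has *the pattern of $\mathcal A$* if $\bar{\mathbf h}_k=\mathbf e_{j_k}$ on every word.

A sample labelled by $\mathcal A$ is *complete* if every transition is the last transition of one of its words. The words of length at most $d$ form a complete sample.

## 3 Stability of Saturated SRNs

The following tools are proved in Appendix A. Lemma 7 is a variant of the stability theorem of Mitarchuk et al. (2024a).

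**Lemma 6** Fix a word $\omega$ of length $T$. Let $0<\beta\le\beta_{\{\omega\}}(\theta)$, and suppose that $\rho=\|\mathbf W\|e^{-\beta}\le1/2$. Then:

1. $\|\mathbf h_k-\bar{\mathbf h}_k\|\le\sqrt d\,e^{-\beta}$ for $1\le k\le T$.
2. $\|\partial f/\partial\mathbf h_k\|\le\|\mathbf v\|\rho^{T-k}$ and $\|\nabla_{\mathbf M}f\|\le2\sqrt D\,\|\mathbf v\|e^{-\beta}$.
3. The differential of $\mathbf M\mapsto\mathbf z_k$ has norm at most $2\sqrt D$.

**Lemma 7** Consider a path in the ball $\|\theta\|\le R$, with $R\ge1$, whose encoder component has length $\Lambda$. Suppose that $\beta_X>\ln(2R)+2\sqrt D\Lambda$ at one end. Then the pattern on $X$ is constant along the path, and $\beta_X$ changes by at most $2\sqrt D\Lambda$.

**Lemma 8** Suppose that $J\ge6$ and $(4Jd+1)\sqrt d\,e^{3-J}\le1$. Every $\theta$ with $\|\theta-\theta_J\|\le1$ has the pattern of $\mathcal A$, depth $\beta(\theta)\ge J-3$, and margin $1/(2\sqrt d)$ on all words.

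## 4 Infinite Precision SRN and Learnability

### 4.1 A balance between encoder and decoder

**Theorem 9** Let $\theta_0,\dots,\theta_n$ be a descent run on $S$ inside the ball $\|\theta\|\le R$, with $R\ge1$. If $\theta_n$ has margin $\gamma$, then
$$e^{\beta_S(\theta_n)}\le e^{\beta_S(\theta_0)}+\frac{50DR^2}{\gamma}.$$
The same holds for a segment of a gradient flow.

The idea is that the decoder records the whole error signal. Once the network is saturated with its final pattern, every update moves $\mathbf v$ forward along one fixed direction, as in the perceptron argument of Novikoff (1962). The coefficients $g_{l,\omega}$ therefore sum to $O(R/\gamma)$. Each unit of this sum raises $e^{\beta_S}$ by only $O(DR)$.

For gradient flow, we need no assumption on the norms met along the way.

**Corollary 10** Let a gradient flow start with loss $\mathcal L_0$ and reach a point $\theta^*$ of margin $\gamma$. Put $R=2\|\theta^*\|+32\mathcal L_0/\gamma+4$. If $e^{\beta_S(\theta^*)}\ge100DR^2/\gamma$, then at all earlier times
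$$\beta_S(\theta(t))\ge\beta_S(\theta^*)-1\qquad\text{and}\qquad\|\mathbf M(t)-\mathbf M^*\|\le1 .$$

Such an encoder can thus be reached only by starting next to it.

### 4.2 An example of an unreachable SRN

Take $J=88.72$, any DFA with $|Q||\Sigma|\le1000$, any sample labelled by it, and any initial loss $\mathcal L_0\le10^9$. Let $\theta^*$ be within distance 1 of $\theta_J$.

By Lemma 8, the threshold of Corollary 10 is below $3\cdot10^{31}$, while $e^{\beta_S(\theta^*)}>10^{37}$. A flow that starts at depth $\beta_S<84$ therefore never enters the unit ball around $\theta_J$, even with infinite precision and infinite time.

### 4.3 How fast can an SRN saturate?

**Theorem 11** For every width, sample and initial point, a gradient flow that fits $S$ satisfies $\|\theta(t)\|=O(\ln t)$ and
$$\beta_S(\theta(t))\le2\ln\ln t+O(1)\qquad(t\to\infty).$$
The constants depend on the flow.

Reaching depth $\beta$ thus takes time doubly exponential in $\beta$. The proof adapts the smoothed margin of Lyu & Li (2020) to a model that is homogeneous only in its decoder, and then applies Theorem 9. All results of this section are proved in Appendix B.

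## 5 Training an automaton on its own language

We now place the network at $\theta_J$ and ask what the exact gradient does. In a saturated SRN the last step of each word dominates the gradient. Each neuron is pushed to help predict the label, whatever its role as memory.

### 5.1 An automaton that is reinforced

The running example of Mitarchuk et al. (2024b) is the two-state DFA over $\{a,b\}$ that accepts the words with an odd number of $a$'s.

**Theorem 12** Let $S$ be a complete sample for this DFA and let $J$ be large enough. Every gradient flow started within distance 1 of $\theta_J$ classifies all words correctly at all times. With $s=\ln(t+e^J)$, it satisfies
$$\|\theta(t)\|\asymp s\qquad\text{and}\qquad e^{\beta(\theta(t))}\asymp e^J+s^2 .$$
In particular, $\beta(\theta(t))=2\ln\ln t+O(1)$ as $t\to\infty$.

The exponent 2 in Theorem 9 and the constant 2 in Theorem 11 are therefore attained on an open set of initial points.

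### 5.2 A class that is desaturated

We say that $\mathcal A$ has *twins* if some letter sends two reachable states to distinct states that are both accepting or both rejecting. This holds whenever a letter has three distinct targets from reachable states. Counting $a$'s modulo any $m\ge3$ is an example.

For $K\ge4$, define the saturated region of $\mathcal A$ by
$$\Omega_K=\{\theta:\ \theta\text{ has the pattern of }\mathcal A\text{ and }e^{\beta(\theta)}\ge K(1+\|\theta\|)\}.$$
Like the hypothesis of Mitarchuk et al., it asks that the depth exceed the logarithm of the weights.

**Theorem 13** Let $\mathcal A$ have twins and let $S$ be complete.

1. There is a $K$ such that no gradient flow stays in $\Omega_K$ for all large $t$.
2. For every $\varepsilon>0$ and all large enough $J$, every gradient flow started within distance 1 of $\theta_J$ reaches a point of depth $\beta\le(\frac12+\varepsilon)J$.

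The reason is that twin neurons $(q,a)$ and $(q',a)$ vote for the same label. When the automaton turns one on, the loss would be lower if the other were on too. The proof shows that the remaining transitions cannot offset this push. For these automata it is rounding that keeps $\theta_J$ at its depth. Theorems 12 and 13 are proved in Appendix C.

### 5.3 Samples for which no width helps

The last result assumes nothing about how the states are encoded.

**Theorem 14** Let every word of $S$ have the form $\omega\#\#\#$, where the letter $\#$ does not occur in $\omega$. Suppose that two words of $S$ have equal lengths and opposite labels. Then, at every width, every gradient flow that fits $S$ satisfies $e^{\beta_S}<2(1+\|\theta\|)$ at arbitrarily large times. In particular,
$$\liminf_{t\to\infty}\big(\beta_S(\theta(t))-\ln\ln t\big)<\infty .$$

If the flow stayed deeply saturated, the input weights of the informative letters would travel only a finite distance. They could then not keep the two words apart. The proof is in Appendix D.

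## 6 Discussion

Infinite precision does not give gradient flow access to the DFA2SRN networks. Their depth is proportional to their norm, whereas training produces a depth logarithmic in the norm. Training can deepen a correct automaton at the rate $2\ln\ln t$ and no faster, and for automata with twins it works against DFA2SRN.

The results have limits. Only Theorem 9 covers discrete training, and it needs clipped steps. It does not cover weight decay, momentum or coordinate-wise methods such as Adam. The thresholds on $J$ in Theorems 12 and 13 are not explicit, and the effects they describe take extremely long to appear. We follow the desaturation only to about half of the initial depth, where the network is still correct. We do not classify the DFAs without twins, apart from parity.

**Related works**

The closest work is Mitarchuk et al. (2024b), whose obstruction is local and depends on the precision. Balance between layers is known for homogeneous networks (Du et al., 2018), and Zhao et al. (2023) study conservation laws more generally. For the scalar model $f=v\sigma(z)$, the quantity $v^2/2-z-e^z$ is conserved. Theorem 9 is a one-sided substitute for this elementary identity that holds for arbitrary samples and tied recurrent weights.

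Logarithmic norm growth is known for linear models (Soudry et al., 2018), homogeneous models (Lyu & Li, 2020) and nearly homogeneous models (Cai et al., 2025). These classes do not contain sigmoid SRNs. Our Lemma 15 adapts the residual argument of Soudry et al. Ohno et al. (2023) study a single sigmoid gate in a simplified learning problem and find that it approaches its limit at rate $1/t$, which corresponds to depth $\ln t$.

Lan et al. (2024) observe experimentally that a hand-built LSTM for $a^nb^n$ is not an optimum of the usual objectives. Theorem 13 proves a dynamical statement in the same spirit for a class of automata.

## References

- Cai, Zhou, Wu, Mei, Lindsey, Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.
- Du, Hu, Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
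- Elman. Finding structure in time. *Cognitive Science*, 1990.
- Lan, Chemla, Katzir. Bridging the empirical-theoretical gap in neural network formal language learning using minimum description length. arXiv:2402.10013, 2024.
- Lyu, Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- Merrill, Weiss, Goldberg, Schwartz, Smith, Yahav. A formal hierarchy of RNN architectures. ACL, 2020.
- Minsky. *Computation: Finite and Infinite Machines*. 1967.
- Mitarchuk et al. Length independent PAC-Bayes bounds for simple RNNs. AISTATS, 2024a.
- Mitarchuk, Emonet, Eyraud, Habrard. On the theoretical limit of gradient descent for Simple Recurrent Neural Networks with finite precision. TMLR, 2024b.
- Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- Ohno, Kanai, Ida. Fast saturating gate for learning long time scales with recurrent neural networks. AAAI, 2023.
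- Soudry, Hoffer, Nacson, Gunasekar, Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- Zhao, Ganev, Walters, Yu, Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. ICLR, 2023.

## A Proofs of the stability lemmas

**Proof of Lemma 6.** Both $\sigma'(z)$ and $|\sigma(z)-\mathbf 1[z>0]|$ are at most $e^{-|z|}$, which gives item 1. Back propagation reads
$$\frac{\partial f}{\partial\mathbf z_k}=\sigma'(\mathbf z_k)\odot\frac{\partial f}{\partial\mathbf h_k},\qquad \frac{\partial f}{\partial\mathbf h_{k-1}}=\mathbf W^\top\frac{\partial f}{\partial\mathbf z_k},\qquad \nabla_{\mathbf M}f=\sum_k\frac{\partial f}{\partial\mathbf z_k}\phi_k^\top. \tag{1}$$
Item 2 follows by induction and a geometric sum.

A variation $\dot{\mathbf M}$ gives $\dot{\mathbf z}_k=\dot{\mathbf M}\phi_k+\mathbf W(\sigma'(\mathbf z_{k-1})\odot\dot{\mathbf z}_{k-1})$, without the second term for $k=1$. Hence $\|\dot{\mathbf z}_k\|\le\sqrt D\|\dot{\mathbf M}\|/(1-\rho)$, which is item 3. ∎

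**Proof of Lemma 7.** Fix a word of $X$ and follow the path from the given end. As long as the depth on this word is at least $\ln(2R)$, Lemma 6 applies, and each pre-activation has moved by at most $2\sqrt D\Lambda$. The depth therefore never falls to $\ln(2R)$, which is positive. The bound holds on the whole path and no sign changes. ∎

**Proof of Lemma 8.** At $\theta_J$, the value $\bar z_i(j,x)$ is $J$ if $i=j\cdot x$, and at most $-J$ otherwise. At $\theta$ it differs from this by at most $\sqrt3$. Also $\|\theta\|\le4Jd+1$.

If $\|\mathbf h_{k-1}-\mathbf e_{j_{k-1}}\|\le\sqrt d\,e^{3-J}$, then $|\mathbf z_k[i]-\bar z_i(j_{k-1},x_k)|\le1$. So $\mathbf z_k[i]$ has the right sign and modulus at least $J-3$, and the induction continues. Finally,
$$\mu_\omega\ge J-\sqrt2-1\ge\frac{J+1}2\ge\frac{\|\mathbf v\|}{2\sqrt d}.\qquad∎$$

## B Proofs of the general bounds

**Proof of Theorem 9.** Write $\beta_l=\beta_S(\theta_l)$ and $G_l=\sum_\omega g_{l,\omega}$. Put $B=\ln(6\sqrt DR/\gamma)$. Since $\gamma\le\sqrt D$, we have $B>\ln(2R)+1$. Also $e^{B+1}\le18DR^2/\gamma$.

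Apply Lemma 7 to the segment between two consecutive iterates. If either has depth at least $B$, then both have the same pattern on $S$ and
$$|\beta_{l+1}-\beta_l|\le\chi_l:=2\sqrt D\,\|\mathbf M_{l+1}-\mathbf M_l\|\le1 .$$

If $\beta_n<B$ there is nothing to prove. Otherwise let $m$ be the least index such that $\beta_l\ge B$ for all $m\le l\le n$. Either $m=0$ or $\beta_m<B+1$, so
$$e^{\beta_m}\le e^{\beta_0}+18DR^2/\gamma. \tag{2}$$

*The decoder.* For $m\le l\le n$ the pattern is that of $\theta_n$. On each word of $S$, the final hidden states at $\theta_l$ and $\theta_n$ thus differ by at most $2\sqrt d\,e^{-B}\le\gamma/2$. With $\mathbf p=\mathbf v_n/\|\mathbf v_n\|$, we get
$$\langle\mathbf p,\mathbf v_{l+1}-\mathbf v_l\rangle=\sum_\omega g_{l,\omega}\,y_\omega\langle\mathbf p,\mathbf h_T\oplus1\rangle\ge\frac\gamma2G_l .$$
The left-hand sides sum to at most $2R$, so $\sum_{l=m}^{n-1}G_l\le4R/\gamma$.

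*The encoder.* For $l\ge m$, Lemma 6 gives $\chi_l\le4DRe^{-\beta_l}G_l$. Since $e^\chi\le1+2\chi$ on $[0,1]$,
$$e^{\beta_{l+1}}\le e^{\beta_l}+8DRG_l .$$
Summing gives $e^{\beta_n}\le e^{\beta_m}+32DR^2/\gamma$, and (2) concludes.

*Flows.* Consider any interval that ends at the final time and on which $\|\theta\|\le R$ and $\beta_S\ge B$. The pattern is constant there by continuity. The same two computations give
$$\int G\,dt\le\frac{4R}\gamma,\qquad \Big|\frac{d}{dt}e^{\beta_S}\Big|\le4DRG\quad\text{almost everywhere.} \tag{3}$$
The maximal such interval starts at the initial time or at depth $B$, which proves the claim. ∎

**Proof of Corollary 10.** Let $\theta^*=\theta(t_1)$ and $\beta^*=\beta_S(\theta^*)$. Let $[t_0,t_1]$ be the maximal interval on which $\|\theta\|\le R$ and $\beta_S\ge\beta^*-1$.

On this interval $e^{\beta_S}\ge36DR^2/\gamma\ge e^B$, so (3) applies. Thus $e^{\beta_S}$ varies by at most $16DR^2/\gamma\le0.16\,e^{\beta^*}$, and $\beta_S(\theta(t_0))>\beta^*-1$. By Lemma 6, the encoder moves by at most
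$$2\sqrt DR\cdot\frac{\gamma}{36DR^2}\cdot\frac{4R}\gamma<1 .$$

The loss decreases, so $\mu_\omega\ge-\ell(\mu_\omega)\ge-\mathcal L_0$. Hence $\frac d{dt}\|\mathbf v\|^2=2\sum_\omega g_\omega\mu_\omega\ge-2\mathcal L_0G$, and
$$\|\mathbf v(t_0)\|^2\le\|\mathbf v^*\|^2+8\mathcal L_0R/\gamma\le\|\mathbf v^*\|^2+R^2/4 .$$
Therefore $\|\theta(t_0)\|\le\sqrt{\|\theta^*\|^2+R^2/4}+1\le R/\sqrt2+1<R$. Both defining inequalities are strict at $t_0$, so $t_0=0$. ∎

**Proof of Theorem 11.** Shift time so that $\mathcal L<\ln2$ at $t=0$. Put $\tilde\mu=\ell^{-1}(\mathcal L)$, so that $0<\tilde\mu\le\min_\omega\mu_\omega$. We have $-\ell'=1-e^{-\ell}$, and $x\mapsto1-e^{-x}$ is subadditive. Hence $-\ell'(\tilde\mu)\le G$ and $\mathcal L/2\le G\le\mathcal L$.

Let $\Lambda(t)=\|\theta(0)\|+\int_0^t\|\nabla\mathcal L\|$, so that $\Lambda\ge\|\theta\|$. Since $f$ is linear in $\mathbf v$,
$$\Lambda\|\nabla\mathcal L\|\ge\langle\mathbf v,-\nabla_{\mathbf v}\mathcal L\rangle=\sum_\omega g_\omega\mu_\omega\ge G\tilde\mu .$$
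It follows that
$$\frac{d\tilde\mu}{dt}=\frac{\|\nabla\mathcal L\|^2}{-\ell'(\tilde\mu)}\ge\frac{\|\nabla\mathcal L\|^2}{G}\ge\tilde\mu\,\frac{\dot\Lambda}{\Lambda}.$$
So $\tilde\mu/\Lambda$ never falls below its initial value $\gamma>0$. The flow keeps margin $\gamma$, and $\gamma\Lambda\le\tilde\mu\le\sqrt D\|\mathbf v\|$.

Next, $\frac d{dt}\|\mathbf v\|\le\sqrt DG\le\sqrt De^{-\tilde\mu}\le\sqrt De^{-\gamma\|\mathbf v\|}$. Thus $\|\mathbf v\|=O(\ln t)$, and so $\Lambda=O(\ln t)$. Theorem 9 with $R=\max(1,\Lambda(t))$ concludes. ∎

The same inequalities give $\|\nabla\mathcal L\|\ge\gamma G\ge\gamma\mathcal L/2$. We record for later use that
$$\mathcal L\to0,\qquad\|\mathbf v\|\to\infty,\qquad \tfrac d{dt}\|\mathbf v\|\ge\gamma G. \tag{4}$$

## C Dynamics near DFA2SRN

In this appendix, the constants in $O(\cdot)$ and $\asymp$, and the positive constants $c,C$, depend only on $\mathcal A$ and $S$. In particular they do not depend on $K$ or $J$.

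The set $\Omega_K$ is closed. By Lemma 7, near each of its points the pattern is constant and $\beta$ is continuous. A flow can therefore leave $\Omega_K$ only through a point where $e^\beta=K(1+\|\theta\|)$. By Lemma 8, for fixed $K$ and large $J$, the unit ball around $\theta_J$ lies in $\Omega_K$ with strict inequality.

### C.1 Reduction to the transitions

**Lemma 15 (Tracking)** Let $\hat{\mathbf m}=\sum_l\lambda_l\psi_l$ be a finite sum with $\lambda_l>0$ and $\langle\hat{\mathbf m},\psi_l\rangle=1$ for all $l$. Let $C_0\ge1$. There exist $\varepsilon_0,C_1>0$ with the following property. Suppose that
$$\frac{d\mathbf m}{ds}=\sum_l\alpha_l(s)\,e^{s-\langle\mathbf m,\psi_l\rangle}\psi_l+\mathbf E(s),\qquad C_0^{-1}\le\alpha_l\le C_0,\qquad\|\mathbf E\|\le\varepsilon_0 .$$
Let $\mathbf r$ be the orthogonal projection of $\mathbf m-s\hat{\mathbf m}$ on the span of the $\psi_l$. Then $d\|\mathbf r\|/ds\le-\varepsilon_0$ whenever $\|\mathbf r\|\ge C_1$. The component of $\mathbf m$ orthogonal to this span has speed at most $\|\mathbf E\|$.

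**Proof.** Put $r_l=\langle\mathbf r,\psi_l\rangle=\langle\mathbf m,\psi_l\rangle-s$. Then
$$\frac12\frac d{ds}\|\mathbf r\|^2=\sum_l(\alpha_le^{-r_l}-\lambda_l)r_l+\langle\mathbf r,\mathbf E\rangle .$$
The $l$-th term is at most $-\lambda_l|r_l|/2$ for large $|r_l|$ of either sign, and is bounded otherwise. By equivalence of norms on the span, $\sum_l\lambda_l|r_l|/2\ge3\varepsilon_0\|\mathbf r\|$ for some $\varepsilon_0>0$. The right-hand side is then at most $C_2-2\varepsilon_0\|\mathbf r\|$ for some $C_2>0$. Take $C_1=C_2/\varepsilon_0$. The last claim is immediate. ∎

Let $I$ be the set of neurons $j\cdot x$, where $(j,x)$ ranges over the transitions. Let $\mathbf m_i$ be row $i$ of $\mathbf M$.

**Lemma 16 (Reduced dynamics)** Let $S$ be complete and $K$ large enough. Consider a flow that lies in $\Omega_K$ on a time interval of one of two kinds:

- **(i)** The interval starts at $t=0$, with $\|\theta(0)-\theta_J\|\le1$ and $J$ large. Set $s=\ln(t+e^J)$.
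- **(ii)** The interval is $[t_0,\infty)$, with $t_0$ large enough for this flow. Set $s=\ln t$.

On this interval $\|\mathbf v\|\asymp s$, $\|d\mathbf M/ds\|=O(1)$, and $\mu_\omega=s+O(1)$ for every word $\omega$. For each $i\in I$,
$$\frac{d\mathbf m_i}{ds}=s\sum_{(j,x)}\kappa_{j,x}\,e^{-|\bar z_i(j,x)|}\,\bar\phi(j,x)+\mathbf E,\qquad\|\mathbf E\|=O(se^{-2\beta}). \tag{5}$$
The coefficients $\kappa_{j,x}$ depend on $i$ and $s$, and satisfy $y_i\,y_{j\cdot x}\,\kappa_{j,x}\asymp1$.

**Proof.** *The decoder.* For $i\in I$, put
$$\psi_i=y_i(\mathbf e_i\oplus1),\qquad \lambda_i=1-y_i\frac{\sum_{j\in I}y_j}{|I|+1}>0,\qquad\hat{\mathbf v}=\sum_{i\in I}\lambda_i\psi_i .$$
Direct computation gives $\langle\hat{\mathbf v},\psi_i\rangle=1$. In $\Omega_K$, a word ending in neuron $i$ satisfies
$$y_\omega(\mathbf h_T\oplus1)=\psi_i+O(e^{-\beta}),\qquad\mu_\omega=\langle\mathbf v,\psi_i\rangle+O(1/K).$$
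Pairing $-\nabla_{\mathbf v}\mathcal L$ with $\hat{\mathbf v}$ gives $\|\nabla\mathcal L\|\ge cG$ for large $K$.

In case (i), the initial loss is $O(e^{-J})$, hence below $\ln2$. In case (ii), $\int G^2dt<\infty$, so $G$ takes arbitrarily small values and eventually $\mathcal L<\ln2$. From then on $g_\omega\asymp e^{-\mu_\omega}\asymp\ell(\mu_\omega)$ and $\dot{\mathcal L}\le-c\mathcal L^2$. In both cases we obtain $\mathcal L=O(e^{-s})$.

Since $dt/ds=e^s$ and $S$ is complete,
$$\frac{d\mathbf v}{ds}=\sum_{i\in I}\alpha_i\,e^{s-\langle\mathbf v,\psi_i\rangle}\psi_i+O(1/K),\qquad\alpha_i\asymp1 .$$
For large $K$, Lemma 15 gives $\langle\mathbf v,\psi_i\rangle=s+O(1)$ for $s\ge s_*$. Here $s_*=J$ in case (i), and $s_*$ is some finite value in case (ii). The lemma also gives
$$\mathbf v(s)=\mathbf v(s_*)+(s-s_*)\hat{\mathbf v}+O\big(1+(s-s_*)/K\big).$$
Now $y_i\hat{\mathbf v}[i]=\lambda_i>0$, and in case (i) we start from $y_i\mathbf v[i]=J+O(1)$. Hence $y_i\mathbf v[i]\asymp s\asymp\|\mathbf v\|$ for $i\in I$, after increasing $t_0$ in case (ii). We also get $\mu_\omega=s+O(1)$ and $e^sg_\omega\asymp1$.

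*The encoder.* Lemma 6 gives $\|d\mathbf M/ds\|=O(se^{-\beta})=O(1)$. By (1),
$$\frac{d\mathbf m_i}{ds}=\sum_{\omega\in S}e^sg_\omega y_\omega\sum_k\sigma'(\mathbf z_k[i])\,\frac{\partial f}{\partial\mathbf h_k[i]}\,\phi_k .$$
At a position with transition $(j,x)$ we have $\mathbf z_k[i]=\bar z_i(j,x)+O(1/K)$, so $\sigma'(\mathbf z_k[i])\asymp e^{-|\bar z_i(j,x)|}$. The factor $\partial f/\partial\mathbf h_k[i]$ equals $\mathbf v[i]$ for $k=T$. It is $O(s/K)$ for $k<T$, by Lemma 6.

Replacing each $\phi_k$ by $\bar\phi(j,x)$ costs $O(se^{-2\beta})$. Now group the terms by transition. By completeness, each group contains a term with $k=T$. All such terms in the group have the sign $y_iy_{j\cdot x}$, and they dominate the others for large $K$. ∎

### C.2 Proof of Theorem 12

Fix $K$ as in Lemma 16. All four neurons lie in $I$, and all eight pairs $(j,x)$ are transitions.

Fix $i=(q,x)$ and let $x'$ be the other letter. Let $P$ consist of the two neurons $j$ with $j\cdot x=i$, and $N$ of the other two. Changing either the letter or the previous state changes the label. This gives the following signs in (5).

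| Transition | Sign of $\bar z_i$ | Sign of $\kappa$ | Weight $\lambda$ |
|---|---|---|---|
| $(j,x)$, $j\in P$ | $+$ | $+$ | $3/2$ |
| $(j,x')$, $j\in P$ | $-$ | $-$ | $9/14$ |
| $(j,x)$, $j\in N$ | $-$ | $-$ | $8/7$ |
| $(j,x')$, $j\in N$ | $-$ | $+$ | not used |

Only the last row pushes toward zero. For $j\in N$ and $j_1\in P$,
$$\bar z_i(j,x')=\bar z_i(j,x)+\bar z_i(j_1,x')-\bar z_i(j_1,x)\le-3\beta+O(1).$$
Its terms can therefore be absorbed into $\mathbf E$.

For the other six transitions, put $\psi=\operatorname{sign}(\bar z_i)\,\bar\phi$ and $\hat{\mathbf m}=\sum\lambda\psi$. The entries of $\hat{\mathbf m}$ are $5/7$ at $x$, $-9/7$ at $x'$, $6/7$ on $P$, $-8/7$ on $N$, and $-4/7$ for the bias. Thus $\langle\hat{\mathbf m},\psi\rangle=1$ for all six.

In the time $\tau=\ln(e^J+s^2)$, equation (5) becomes
$$\frac{d\mathbf m_i}{d\tau}=\sum_\psi\frac{|\kappa|}2\,e^{\tau-\langle\mathbf m_i,\psi\rangle}\psi+O(e^{\tau-2\beta}).$$

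Consider the maximal interval on which $\theta\in\Omega_K$ and $\beta\ge3\tau/4$. For large $J$, both inequalities are strict at $t=0$. On this interval the error is $O(e^{-\tau/2})$. It is below $\varepsilon_0$ for large $J$, and its integral is $O(1)$.

Initially $\langle\mathbf m_i,\psi\rangle=\tau+O(1)$. By Lemma 15 this persists, and $\|\mathbf m_i\|=O(\tau)=O(s)$. This holds for all four neurons, so
$$\beta=\tau+O(1),\qquad\|\theta\|\asymp s .$$
Since $e^\tau\ge2e^{J/2}s$, both inequalities remain strict when $J$ is large. The interval is therefore $[0,\infty)$. Finally, $\mu_\omega=s+O(1)>0$ for every word. ∎

### C.3 Proof of Theorem 13

*Setting.* By assumption there are distinct $i=(q,a)$ and $i'=(q',a)$ in $I$ with $y_i=y_{i'}$. Split the reachable neurons into $P=\{j:j\cdot a=i\}$ and its complement $N$. Choose $j'\in N$ with $j'\cdot a=i'$.

Write $U_x,W_j,b$ for the entries of $\mathbf m_i$, and put $u=U_a+b$. For large $K$, in $\Omega_K$, the value $\bar z_i(j,a)=W_j+u$ is positive on $P$ and negative on $N$. For $x\ne a$, comparing $(j,a)$ with $(j,x)$ for some $j\in P$ gives $U_a-U_x\ge2\beta-O(1)\ge0$.

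The terms of (5) with $j\in N$ and $x\neq a$ are thus $O(se^{-3\beta})$, and we absorb them into $\mathbf E$. Since $e^{-\beta}=O(1/(Ks))$,
$$\|\mathbf E\|\le\eta/s,\qquad\eta=O(K^{-2}).$$
Lemma 16 also gives $\kappa_{j,a}\asymp1$ for all $j\in P\cup\{j'\}$.

We treat both cases of Lemma 16 together, and set $J=0$ in case (ii). Let $s_0\ge1$ be the initial value of $s$. Choose $H$ so that, at $s_0$,
$$|u-2J|\le H,\qquad|W_j+J|\le H\ \ (j\in P),\qquad|W_j+3J|\le H\ \ (j\in N).$$
In case (i) we can take $H=2$.

Suppose the flow stays in $\Omega_K$ on $[s_0,s_1]$. Put $\xi=1+H+\eta\ln s_1$, and let $\Delta$ denote change since $s_0$. The integral of $\|\mathbf E\|$ over this interval is at most $\xi$.

*Step 1: the twin limits the total push.* Let $\mathcal E_j(s)$ be the integral from $s_0$ to $s$ of the $W_j$-coordinate of $\mathbf E$, and put $X_j=e^{\mathcal E_j-W_j}$. For every transition, $e^{-|\bar z_i(j,x)|}\le e^{\bar z_i(j,x)}\le e^{W_j+u}$. Hence (5) gives
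$$\frac{dX_j}{ds}\le Ce^{\xi}se^u\quad(j\in P\cup N),\qquad\frac{dX_{j'}}{ds}\le-ce^{-\xi}se^u .$$
Each $X_j$ is positive and starts at most at $e^{3J+H}$. The second inequality yields $\int_{s_0}^{s_1} se^u\,ds\le e^{3J+O(\xi)}$, that is,
$$\int_{s_0}^{s_1}se^{\Delta u}\,ds\le e^{J+O(\xi)}. \tag{6}$$
The first inequality then gives $W_j\ge-3J-O(\xi)$ throughout. Thus
$$\Delta W_j\ge-O(\xi)\ \ (j\in N),\qquad\Delta W_j\ge-2J-O(\xi)\ \ (j\in P). \tag{7}$$

*Step 2: the shared weights.* Define the nondecreasing function
$$Y(s)=\int_{s_0}^sr\sum_{j\in P}\kappa_{j,a}\,e^{-(W_j+u)}\,dr .$$
Each $\bar\phi$ has exactly one nonzero letter coordinate, one nonzero neuron coordinate, and the bias coordinate. Comparing coordinates in (5) gives
$$\Delta b=\sum_{j\in P\cup N}\Delta W_j+O(\xi),\qquad\Delta U_a=Y+\sum_{j\in N}\Delta W_j+O(\xi).$$
By (7),
$$\Delta u\ge Y+\sum_{j\in P}\Delta W_j-O(\xi). \tag{8}$$
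On the other hand, $W_{j'}+u<0$ and (7) give $\Delta u\le J+O(\xi)$. Combining this with (7) and (8),
$$Y(s_1)=O(J+\xi). \tag{9}$$

*Step 3: the interval is bounded.* At each time, one of two cases holds.

- If $\Delta u\ge0$, or if $\Delta W_j\ge0$ for all $j\in P$, then $\Delta u\ge-O(\xi)$, by (8) in the latter case.
- Otherwise some $j\in P$ has $\Delta W_j+\Delta u<0$. Then $W_j+u\le J+2H$, so $dY/ds\ge se^{-J-O(\xi)}$.

In both cases $s\le e^{O(\xi)}\big(se^{\Delta u}+e^J\,dY/ds\big)$. Integrating and using (6) and (9), we obtain
$$s_1^2-s_0^2\le(1+J)\,e^{J+O(1+H)}\,s_1^{O(\eta)}. \tag{10}$$

*Conclusion.* We may assume $\varepsilon\le1$. Choose $K$ so large that the last exponent in (10) is at most $\varepsilon$.

In case (ii), inequality (10) bounds $s_1$. This contradicts the assumption that the flow stays in $\Omega_K$ forever, and proves item 1.

In case (i), $s_0=J$, and (10) gives $s_1^{2-\varepsilon}=O(Je^J)$. The flow therefore reaches $e^\beta=K(1+\|\theta\|)$ at some $s_1$ that obeys this bound. There $\|\theta\|=O(s_1)$ by Lemma 16, so
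$$\beta\le\frac{J+\ln J}{2-\varepsilon}+\ln K+O(1).$$
Since $1/(2-\varepsilon)\le(1+\varepsilon)/2$, this is at most $(\frac12+\varepsilon)J$ for large $J$. ∎

## D Proof of Theorem 14

Here constants may depend on the flow. Write $\beta=\beta_S$ and $r=\|\mathbf v\|$. Suppose that $e^\beta\ge2(1+\|\theta\|)$ for all large $t$. By (4), $r\to\infty$ and $G=O(\dot r)$. In particular $\beta\to\infty$, and Lemma 6 applies.

By (1),
$$\frac d{dt}\|\mathbf M\|^2=2\sum_\omega g_\omega y_\omega\sum_k\Big\langle\frac{\partial f}{\partial\mathbf z_k},\mathbf z_k\Big\rangle .$$
For $|z|\ge\ln r\ge1$ we have $|z|\sigma'(z)\le(\ln r)/r$. The right-hand side is thus $O(\dot r\ln r)$. Hence $\|\mathbf M\|^2=O(r\ln r)$, and
$$\rho=\|\mathbf W\|e^{-\beta}=O\big(\sqrt{(\ln r)/r}\big).$$

A letter $x\ne\#$ occurs only at positions $k\le T-3$. By (1) and Lemma 6, the column $\mathbf Ux$ has speed
$$O(Gre^{-\beta}\rho^3)=O\big(\dot r\,((\ln r)/r)^{3/2}\big).$$
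This is integrable, so these columns remain bounded.

Take two words $\omega,\omega'$ of $S$ with equal lengths and opposite labels. At each position, either both read $\#$ or neither does. Suppose that their patterns agree at position $k-1$, or that $k=1$. Their pre-activations at position $k$ then differ by at most
$$O(1)+2\sqrt d\,\|\mathbf W\|e^{-\beta}=O(1).$$
For large $t$ this is less than $2\beta$, so the patterns agree at position $k$.

By induction the final patterns agree. Therefore
$$\mu_\omega+\mu_{\omega'}\le|f(\omega)-f(\omega')|\le2\sqrt d\,re^{-\beta}=O(1),$$
which contradicts $\mathcal L\to0$. The last claim of the theorem follows from $\|\theta\|=O(\ln t)$. ∎
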